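# Deciding Positive Safety Value in One-Sided Rectangular Robust POMDPs with Visible Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust POMDP (RPOMDP) is a POMDP whose transition probabilities are chosen from uncertainty sets by an adversarial environment. We ask whether the agent can guarantee some fixed positive probability of staying safe forever. We consider rectangular RPOMDPs in which the environment sees the whole history, while the agent may randomize and sees its own actions. For arbitrary uncertainty sets, we show that if an $n$-state model has positive safety value, then so does a controller with $n!$ nodes. For semialgebraic uncertainty sets, which include polytopes, the question is EXPTIME-complete. Hence the value 1 problem for reachability is EXPTIME-complete in partially observable stochastic games with perfect recall and a fully informed maximizer.

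We derive two further results for these semialgebraic RPOMDPs. Almost-sure co-Büchi winning, which is undecidable in general, is EXPTIME-complete when the agent observes the visits to bad states. For an $\omega$-regular objective over possibly hidden state labels, positivity of the value is decidable exactly when the objective is the intersection of a safety and a co-safety property. Finally, $2^{\Omega(n\log n)}$ nodes can be necessary, and the safety and co-Büchi problems become undecidable if the agent is deterministic or cannot see its own actions.

## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that controls a random system without seeing its state. Robust POMDPs (RPOMDPs) [5, 19] drop the assumption that the transition probabilities are known, and let an adversarial environment choose them from uncertainty sets. Latha, Reji, Akshay, Žikelić and Krishna [17] began the study of RPOMDPs with $\omega$-regular objectives. They relate polytopic RPOMDPs to partially observable stochastic games (POSGs) and import the complexity results known for games.

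For safety and stability, the imported results leave a designer little to work with. Safety with probability 1 is decidable, but it fails as soon as some risk is unavoidable, and quantitative safety is undecidable. Stability, the co-Büchi objective of failing only finitely often, is undecidable even with probability 1. One question underlies both objectives: *can the agent keep the probability of staying safe forever bounded away from 0, whatever the environment does?* For example, a system that is visibly reset after every failure can be stabilized almost surely exactly when the answer is yes.

From the environment's side, this is the value 1 problem for reachability. That problem is decidable when both players see the state [10]. It is undecidable when the player who wants to reach the target does not see the state [13]. To our knowledge, the case of a fully informed player facing a partially informed opponent was unresolved, so there was no result on games to import.

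**Our Contributions.** We settle this case. Unless stated otherwise, our RPOMDPs are rectangular and *one-sided*, meaning that the environment sees the whole history. The agent may randomize and sees its own actions. Our algorithms accept semialgebraic uncertainty sets.

1. **Decidability of positive safety value.** If the safety value of an $n$-state RPOMDP is positive, then a controller with $n!$ nodes has positive value, for arbitrary uncertainty sets. Deciding positivity is EXPTIME-complete (Theorem 3.7). So is the value 1 problem for reachability for the informed player of a one-sided POSG with perfect recall (Corollary 3.8).
2. **Almost-sure stability.** Almost-sure co-Büchi winning is EXPTIME-complete when the bad states are observable, and finite controllers suffice (Theorem 3.9). This settles the co-Büchi case that Chatterjee, Doyen, Henzinger and Raskin [8] left open for games with observable objectives.
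3. **A classification of all $\omega$-regular objectives.** When state labels may be hidden, positivity of the value is decidable if and only if the objective is the intersection of a safety and a co-safety property (Theorem 3.10).
4. **Limits of the main result.** Factorial memory is needed, so controllers that only track the set of possible states do not suffice (Theorem 3.11). The safety and co-Büchi problems of items 1 and 2 are undecidable for pure strategies, and for the action-invisible strategies used in [17] (Theorem 3.12).

| Problem | Visible actions | Pure or action-invisible |
|---|---|---|
| Positive value, safety | **EXPTIME-c** | **Undecidable** |
| Positive value, reachability and safety | **EXPTIME-c** | **Undecidable** |
| Positive value, co-Büchi | **Undecidable** | **Undecidable** |
| Almost sure, observable co-Büchi | **EXPTIME-c** | **Undecidable** |
| Almost sure, co-Büchi | Undecidable [2] | Undecidable [2] |

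*Table 1: Complexity for one-sided rectangular RPOMDPs with semialgebraic uncertainty sets. Bold entries are proved here, and "-c" means complete.*

**Related Work.** The companion paper [18] extends [17] to reward objectives, and [1] treats $\omega$-regular objectives under full observation. For POMDPs, positivity of the safety and co-Büchi values is EXPTIME-complete [7]. Co-Büchi games with hidden priorities remain undecidable even when the state is revealed from time to time [3]. The distinction between visible and invisible actions is due to [6].

Three lines of work on games are closest to ours. Bertrand, Genest and Gimbert [4] decide whether a player can stay safe with positive probability against each opponent. This is weaker than a positive value, because the probabilities may have infimum 0. Chatterjee, Doyen, Nain and Vardi [9] decide qualitative parity problems in one-sided games when finite memory is *assumed*, whereas our main task is to prove that it suffices. Kelmendi and Gimbert [15] decide a value 1 problem for a blind maximizer in a restricted class of games.

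We use several known ideas. Vectors of guaranteed payoffs are standard in one-sided games [14]. Our covering condition adapts the limit-escape condition of [10], and Step 2 is an automata-theoretic search in the spirit of [9]. The classification uses Wagner's chains of loops [22]. Permutations as memory are familiar from Muller games [11]. Appendix F uses the amplification gadget of [2, 13] and Freivalds' comparison of lengths by unlikely events [12]. The new ingredient is the rounding of guarantee vectors in Lemmas 3.2 and 3.5.

## 2 Model Definition and Preliminaries

We write $\Delta(X)$ for the set of probability distributions on a finite set $X$.

**RPOMDPs.** An RPOMDP is a tuple $\mathcal M=(S,A,P,O,Z,s_0)$. It has finite sets of states $S$, actions $A$ and observations $O$, an observation function $Z:S\to O$, and an initial state $s_0$. We put $n=|S|$. Each state $s$ has a nonempty *uncertainty set* $P(s)\subseteq\Delta(S)^A$. For $p\in P(s)$, the number $p(a,t)$ is the probability of moving to $t$ under action $a$. For $E\subseteq A\times S$ we write $p(E)=\sum_{(a,t)\in E}p(a,t)$. A POMDP is the case in which every $P(s)$ is a singleton.

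**Assumptions on Uncertainty Sets.** The definition above is the $s$-rectangular model [23]. It is *$(s,a)$-rectangular* if $P(s)=\prod_aP(s,a)$. In that case it makes no difference whether the environment chooses before or after seeing the current action.

The model is *polytopic* if the sets $P(s)$, or the sets $P(s,a)$, are polytopes given by rational vertices. It is *semialgebraic* if each $P(s)$ is given by an existential formula over the ordered field of reals with rational constants. This covers polytopes, intervals, and $L^1$- and $L^2$-balls with rational data. We write $|\mathcal M|$ for the input size.

**Semantics of RPOMDPs.** An agent strategy is a map $\sigma:(A\times O)^*\to\Delta(A)$. An environment strategy $\pi$ maps each history $s_0a_0\cdots s_j$ to some $p\in P(s_j)$. This history is extended by $a\,t$ with probability $\sigma(h)(a)\,p(a,t)$, where $h=a_0Z(s_1)\cdots a_{j-1}Z(s_j)$. Starting from any state $s$, this defines a measure $\mathbb P_s^{\sigma,\pi}$ on plays.

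We write $\sigma_0$ for the first action distribution of $\sigma$, and $\sigma[h]$ for the *residual strategy* $h'\mapsto\sigma(hh')$. A strategy is *pure* if it never randomizes. It is *action-invisible* if $\sigma(h)$ depends only on the observations in $h$.

A *controller* has finitely many nodes. It draws an action from a distribution determined by its node. It then draws the next node from a distribution determined by the node, the action and the observation. By Kuhn's theorem [16], controllers and mixtures of strategies induce the same measures on plays as suitable strategies, so we treat them as strategies.

**$\omega$-regular Objectives.** For $B\subseteq S$, the objectives $\mathrm{Reach}(B)$, $\mathrm{Safe}(B)$, $\text{Büchi}(B)$ and $\text{coBüchi}(B)$ require $B$ to be visited at least once, never, infinitely often and finitely often, respectively. The set $B$ is *observable* if $B=Z^{-1}(Z(B))$.

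More generally, a labelling $S\to\Gamma$ and an $\omega$-regular language $L\subseteq\Gamma^\omega$ define the objective that the sequence of labels lies in $L$. Safety properties are the closed languages in the product topology, and co-safety properties are the open ones.

**Problem.** For an objective $W$, put $\mathrm{Val}^\sigma(W)=\inf_\pi\mathbb P_{s_0}^{\sigma,\pi}(W)$ and $\mathrm{Val}(W)=\sup_\sigma\mathrm{Val}^\sigma(W)$.

- *Positive-value* analysis asks whether $\mathrm{Val}(W)>0$.
- *Almost-sure* analysis asks whether $\mathrm{Val}^\sigma(W)=1$ for some $\sigma$.

## 3 Deciding Positive Value via Lexicographic Controllers

**Key Challenge and Our Solution.** In a POMDP, the safety value is positive exactly when a surely safe state can be reached safely with positive probability [7]. The agent guesses, once, that it has arrived there. An environment, however, can wait until this guess has been spent. The agent may therefore have to keep guessing forever, and every risk it takes must be paid for by a comparable chance of progress.

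A strategy can be run by storing the vector of safety probabilities that it guarantees from the different states. There are infinitely many such vectors, and the errors from rounding them to a grid add up over time. We instead replace the vector by a randomly chosen *lexicographic maximum* of the set of achievable vectors. This change can be large. But each coordinate is either left exactly as it was, or has a chance of at least $1/n$ to increase strictly. Only finitely many numbers then occur, and this is enough to keep the value positive.

### 3.1 Step 1: From Strategies to Finite Certificates

**Monitors.** For use in Theorem 3.9, we treat a slightly more general safety problem. A *monitor* has a finite state set $Q$, a transition function $\delta:Q\times A\times O\to Q$, and a nonempty set $A_q\subseteq A$ of allowed actions for each $q\in Q$. Let $\Sigma_q$ be the set of strategies $\sigma$ such that $\sigma(h)$ is supported in $A_{\delta(q,h)}$ for every $h$.

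Fix $\mathrm{Bad}\subseteq Q\times S$. For $\sigma\in\Sigma_q$, start the monitor in $q$ and the RPOMDP in $s$. Let $g_{q,\sigma}(s)$ be the infimum over $\pi$ of the probability that the pair of their states never lies in $\mathrm{Bad}$. Put
$$v(q,s)=\sup_{\sigma\in\Sigma_q}g_{q,\sigma}(s),\qquad Y_q=\{y\in[0,1]^S: y\le g_{q,\sigma}\text{ for some }\sigma\in\Sigma_q\}.$$
Ordinary safety is the case $|Q|=1$ with all actions allowed.

**Lemma 3.1 (Proof in Appendix A).** *(I) The map $\sigma\mapsto g_{q,\sigma}(s)$ is upper semicontinuous on the compact space $\Sigma_q$, and $Y_q$ is compact.*

*(II) Let $\sigma\in\Sigma_q$ and $z_{a,o}=g_{\delta(q,a,o),\sigma[ao]}\in Y_{\delta(q,a,o)}$. For all $s\in S$ and $p\in P(s)$,*
$$g_{q,\sigma}(s)\le\sum_{a,t}\sigma_0(a)\,p(a,t)\,z_{a,Z(t)}(t).$$

**Lexicographic Maxima.** Let $Y\subseteq\mathbb R^S$ be nonempty and compact, and let $\kappa$ be an ordering of $S$. Maximize the first coordinate in this ordering over $Y$, then maximize the second among the maximizers, and so on. We call the resulting point $y^\kappa$.

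**Lemma 3.2 (Lexicographic rounding).** *For every $z\in Y$ there are orderings $(\kappa_i)_{i\in S}$ such that each $t\in S$ satisfies one of the following:*

*(a) $y^{\kappa_i}(t)=z(t)$ for all $i\in S$;*

*(b) $y^{\kappa_t}(t)>z(t)$.*

*Proof.* For distinct states $t_1,t_2,\dots$, let $Y^l$ be the set of $y\in Y$ that agree with $z$ on $t_1,\dots,t_l$. Thus $Y^0=Y$, and $z$ belongs to every $Y^l$. Choose a sequence $t_1,\dots,t_j$ of maximal length, possibly empty, such that
$$z(t_l)=\max\{y(t_l):y\in Y^{l-1}\}\qquad\text{for }l=1,\dots,j.$$
Let every $\kappa_i$ begin with $t_1,\dots,t_j$. If $i$ is not among these states, put $i$ next. Complete the orderings arbitrarily.

Every $y^{\kappa_i}$ lies in $Y^j$, so (a) holds for $t_1,\dots,t_j$. For any other state $t$, we have $y^{\kappa_t}(t)=\max\{y(t):y\in Y^j\}\ge z(t)$. Equality would allow us to append $t$ to the sequence, so (b) holds. ∎

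**Certificates.** Let $D,U\subseteq A\times S$. We say that $U$ *covers* $D$ at $s$ if there is a constant $C>0$ such that $p(D)\le C\,p(U)$ for all $p\in P(s)$.

**Definition 3.3.** A *certificate* has a finite set $K$ of nodes and a *rank* function $\rho:K\times S\to[0,1]$. Each node $k$ has

- a monitor state $q(k)$ and a nonempty action set $A_k\subseteq A_{q(k)}$;
- for each $(a,o,i)\in A_k\times O\times S$, a successor node $\mathrm{next}(k,a,o,i)$ whose monitor state is $\delta(q(k),a,o)$.

Define
$$\begin{aligned}
\mathrm{Up}(k,s)&=\{(a,t)\in A_k\times S:\ \rho(\mathrm{next}(k,a,Z(t),i),t)>\rho(k,s)\text{ for some }i\},\\
\mathrm{Down}(k,s)&=\{(a,t)\in A_k\times S:\ \rho(\mathrm{next}(k,a,Z(t),i),t)<\rho(k,s)\text{ for some }i\}.
\end{aligned}$$
We require, for all $k$ and $s$, that $\mathrm{Up}(k,s)$ covers $\mathrm{Down}(k,s)$ at $s$, and that $\rho(k,s)=0$ if $(q(k),s)\in\mathrm{Bad}$.

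A certificate defines a controller. In node $k$ it plays a uniformly random $a\in A_k$, receives $o$, draws a uniformly random $i\in S$, and moves to $\mathrm{next}(k,a,o,i)$.

**Lemma 3.4 (Soundness, Proof in Appendix A).** *Suppose a certificate has $R$ distinct positive ranks and all its coverings hold with constant $C$. If $\rho(k,s)>0$, then its controller, started in node $k$ at state $s$, avoids $\mathrm{Bad}$ with probability at least $(1+nC)^{-R}$ against every environment.*

**Lemma 3.5 (Completeness, Proof in Appendix A).** *There is a certificate with $|Q|\cdot n!$ nodes such that $\max\{\rho(k,s):q(k)=q\}=v(q,s)$ for all $q$ and $s$.*

**Proof outline.** For soundness, an exponential rescaling of the ranks is a submartingale. For completeness, the nodes are the lexicographic maxima of the sets $Y_q$, and the ranks are their coordinates. Each node takes one step of a strategy that achieves it, and then rounds the residual vector by Lemma 3.2.

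### 3.2 Step 2: From Certificates to Parity Games

Lemma 3.5 does not compute its ranks. Only their order matters, however, so we can search for a certificate with a perfect-information game between Prover and Refuter.

**Game Construction.** The positions are pairs $(q,X)$ with $q\in Q$ and $X\subseteq S$. Prover loses at once if $(q,s)\in\mathrm{Bad}$ for some $s\in X$. Otherwise a round proceeds as follows.

1. Prover chooses a nonempty $A'\subseteq A_q$ and a map $e:X\times A'\times S\times S\to\{\downarrow,=,\uparrow\}$. For each $s\in X$, the set $\{(a,t):\exists i\ e(s,a,t,i)={\uparrow}\}$ must cover $\{(a,t):\exists i\ e(s,a,t,i)={\downarrow}\}$ at $s$.
2. Refuter chooses $(a,o,i)\in A'\times O\times S$.
3. An edge is drawn from $s\in X$ to $t$ whenever $Z(t)=o$ and $e(s,a,t,i)\ne{\downarrow}$. The edge is *rising* if its label is $\uparrow$. The next position is $(\delta(q,a,o),X')$, where $X'$ is the set of targets of these edges.

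The edges of successive rounds form an infinite layered graph. Prover wins an infinite play if no path in this graph has infinitely many rising edges.

**Lemma 3.6 (Proof in Appendix B).** *Prover wins from $(q,\{s\})$ if and only if $v(q,s)>0$. For semialgebraic RPOMDPs, this can be decided in time $|Q|^{O(n)}\,2^{\mathrm{poly}(|\mathcal M|)}$.*

**Theorem 3.7.** *Consider a one-sided $s$-rectangular RPOMDP with visible actions, $n$ states and a safety objective.*

*(I) If the value is positive, then some controller with $n!$ nodes has positive value. This holds for arbitrary uncertainty sets.*

*(II) For semialgebraic uncertainty sets, positive-value analysis is EXPTIME-complete.*

*(III) For polytopic uncertainty sets, the answer depends on the vertices only through their supports. A positive value is at least $(1+n|A|/\eta)^{-n\cdot n!}$, where $\eta$ is the least positive entry of a vertex.*

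*Proof.* Take $|Q|=1$. Lemmas 3.4 and 3.5 give (I). Lemma 3.6 gives the upper bound in (II), and the problem is EXPTIME-hard already for POMDPs [7].

For a polytope, $U$ covers $D$ if and only if every vertex $p$ with $p(D)>0$ has $p(U)>0$. In that case $C=|A|/\eta$ works at the vertices, and hence everywhere by linearity. There are at most $n\cdot n!$ ranks in Lemma 3.5, so (III) follows. ∎

### 3.3 Complexity Results

**One-Sided Games.** In a *one-sided POSG*, two players simultaneously choose actions $a$ and $b$ from finite sets, and the next state is drawn from a rational distribution $\tau(s,a,b)$. The first player sees and remembers its own actions and the observations. The second, informed, player sees the whole history. Both may randomize.

**Corollary 3.8 (Proof in Appendix B).** *In one-sided POSGs, it is EXPTIME-complete to decide whether, for every $\varepsilon>0$, the informed player has a strategy that reaches a given target with probability at least $1-\varepsilon$ against every opponent.*

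**Stability.** If visits to bad states are observable, the agent can make a fresh attempt at permanent safety after each visit. A monitor prevents a failed attempt from destroying the chance of later ones.

**Theorem 3.9 (Proof in Appendix C).** *For one-sided $s$-rectangular semialgebraic RPOMDPs with visible actions, almost-sure analysis of $\text{coBüchi}(B)$ with $B$ observable is EXPTIME-complete. If the agent wins almost surely, it does so with a controller of $2^{O(n\log n)}$ nodes.*

**General Objectives.** In the next theorem the language is fixed. The input is an RPOMDP together with a labelling, which the agent need not observe.

**Theorem 3.10 (Proof in Appendix D).** *Let $L$ be $\omega$-regular. For one-sided $s$-rectangular semialgebraic RPOMDPs with visible actions, positive-value analysis of $L$ is*

*(I) in EXPTIME, and in PTIME for polytopic models, if $L$ is open;*

*(II) EXPTIME-complete if $L$ is not open but is the intersection of an open and a closed set;*

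*(III) undecidable otherwise, already for $(s,a)$-rectangular polytopic models.*

**Memory and Randomization.** The exponent $n\log n$ is optimal up to a constant factor. The visible randomization used by our controllers is also essential for decidability.

**Theorem 3.11 (Proof in Appendix E).** *For every $m\ge3$ there is a one-sided $(s,a)$-rectangular polytopic RPOMDP with $2m+3$ states and positive safety value in which every controller with fewer than $m!$ nodes has value 0.*

**Theorem 3.12 (Proof in Appendix F).** *Restrict the agent to pure strategies, or to action-invisible strategies. Then positive-value analysis of safety and almost-sure analysis of observable co-Büchi objectives are undecidable for one-sided $(s,a)$-rectangular polytopic RPOMDPs.*

**Concluding Remarks.** Against a fully informed environment, an agent that sees its own random choices needs only finite memory to secure a positive probability of safety. Our controllers establish positivity and need not be near-optimal. We have not treated partially informed environments, which include the two open entries in the table of [17].

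# Appendix

## A Guarantee Vectors and Certificates

### A.1 Proof of Lemma 3.1

(I) The space $\Sigma_q$ is a product of simplices, so it is compact. For fixed $s$, $\pi$ and $N$, the probability of avoiding $\mathrm{Bad}$ up to time $N$ is a polynomial in finitely many coordinates of $\sigma$. The number $g_{q,\sigma}(s)$ is the infimum of these continuous functions over $\pi$ and $N$, so it is upper semicontinuous. Therefore $\{(\sigma,y)\in\Sigma_q\times[0,1]^S:y\le g_{q,\sigma}\}$ is compact, and so is its projection $Y_q$.

(II) Let the environment choose $p$ in the first step. After the outcome $(a,t)$, let it follow an $\varepsilon$-optimal reply to $\sigma[aZ(t)]$ from $t$. The probability of avoiding $\mathrm{Bad}$ is then at most the stated sum plus $\varepsilon$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Lemma 3.4

Condition on the whole past, including the controller's nodes. Suppose the current pair is $(k,s)$ and the environment chooses $p$. The rank decreases with probability at most $p(\mathrm{Down}(k,s))/|A_k|$. It increases with probability at least $p(\mathrm{Up}(k,s))/(n|A_k|)$. Hence
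$$\Pr(\text{decrease})\le nC\cdot\Pr(\text{increase}).$$

Let $r_1<\dots<r_R$ be the positive ranks. Put $\varphi(r_j)=(1+nC)^{j-R}$ and $\varphi(0)=0$. From rank $r_j$, an increase adds at least $nC\varphi(r_j)$ to $\varphi$, and a decrease removes at most $\varphi(r_j)$. So $\varphi$ of the current rank, stopped when the rank first becomes 0, is a submartingale with values in $[0,1]$.

For every $N$, the probability that the rank stays positive up to time $N$ is therefore at least the initial value of $\varphi$. This value is at least $(1+nC)^{-R}$. Bad pairs have rank 0, so the claim follows as $N\to\infty$. ∎

### A.3 Proof of Lemma 3.5

**Nodes and ranks.** The nodes are the pairs $k=(q,\kappa)$, where $q\in Q$ and $\kappa$ is an ordering of $S$. Put $q(k)=q$, and let $\rho(k,\cdot)$ be the lexicographic maximum of $Y_q$ for $\kappa$. It exists by Lemma 3.1(I). It vanishes at every $s$ with $(q,s)\in\mathrm{Bad}$. If $\kappa$ begins with $s$, then $\rho(k,s)=v(q,s)$, which gives the stated equality.

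**Actions and successors.** For each node $k=(q,\kappa)$, choose $\sigma\in\Sigma_q$ with $\rho(k,\cdot)\le g_{q,\sigma}$. Let $A_k$ be the support of $\sigma_0$, and define $z_{a,o}$ as in Lemma 3.1(II). Apply Lemma 3.2 to $z_{a,o}\in Y_{\delta(q,a,o)}$, and put $\mathrm{next}(k,a,o,i)=(\delta(q,a,o),\kappa_i)$.

**Covering.** Fix $k$ and $s$, and put $\alpha=\rho(k,s)$. Split $A_k\times S$ into $E_<$, $E_=$ and $E_>$, according to whether $z_{a,Z(t)}(t)$ is less than, equal to or greater than $\alpha$. By Lemma 3.1(II), every $p\in P(s)$ satisfies
$$\sum_{(a,t)\in E_<}\sigma_0(a)\bigl(\alpha-z_{a,Z(t)}(t)\bigr)p(a,t)\ \le\sum_{(a,t)\in E_>}\sigma_0(a)\bigl(z_{a,Z(t)}(t)-\alpha\bigr)p(a,t)\ \le\ p(E_>).$$
The finitely many coefficients on the left are positive and do not depend on $p$. So there is a constant $C_0$ with $p(E_<)\le C_0\,p(E_>)$ for all $p\in P(s)$.

In both cases of Lemma 3.2 we have $y^{\kappa_t}(t)\ge z(t)$. Hence $E_>\subseteq\mathrm{Up}(k,s)$. If $(a,t)\in E_=$ lies in $\mathrm{Down}(k,s)$, then case (a) fails for $t$. Case (b) then holds, so $(a,t)\in\mathrm{Up}(k,s)$. Thus $\mathrm{Down}(k,s)\subseteq E_<\cup\mathrm{Up}(k,s)$, and
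$$p(\mathrm{Down}(k,s))\le(C_0+1)\,p(\mathrm{Up}(k,s))\qquad\text{for all }p\in P(s).\qquad∎$$

## B The Decision Procedure

We use three published results.

- A nondeterministic Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be built in time polynomial in this state bound and the alphabet size [20].
- Finite parity games are positionally determined. A game of size $N$ with $d$ priorities can be solved in time $N^{O(d)}$ [24].
- Sentences over the ordered field of reals with two quantifier blocks can be decided in exponential time [21].

### B.1 Proof of Lemma 3.6

**Solving the game.** Each round produces one of at most $3^{n^2}$ labelled bipartite graphs. A Büchi automaton with $2n$ states can guess a path through these graphs and accept if it has infinitely many rising edges. Determinize and complement this automaton, and take its product with the game. The result is a parity game of size $|Q|\,2^{\mathrm{poly}(|\mathcal M|)}$ with $O(n)$ priorities.

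To list Prover's legal moves, we need the covering relation on $n\,4^{n|A|}$ triples $(s,D,U)$. Each instance is the sentence
$$\exists C>0\ \forall p\ \bigl(p\in P(s)\Rightarrow p(D)\le C\,p(U)\bigr).$$
It has two quantifier blocks when $P(s)$ is defined existentially. This gives the time bound.

**Positive value implies that Prover wins.** Take the certificate of Lemma 3.5 and a node $k$ with $q(k)=q$ and $\rho(k,s)>0$. Prover plays $A'=A_k$ and labels $(s',a,t,i)$ by comparing $\rho(\mathrm{next}(k,a,Z(t),i),t)$ with $\rho(k,s')$. After Refuter's move, she updates $k$ by $\mathrm{next}$.

These moves are legal by Definition 3.3. Ranks never decrease along edges, so they stay positive and no bad pair occurs. They increase strictly along rising edges and take finitely many values. Hence Prover wins.

**A win for Prover implies positive value.** Fix a positional winning strategy in the product game. Let $K$ be the set of Prover's vertices reachable under it from the initial vertex $k_0$. Each $k\in K$ determines a position $(q(k),X_k)$ and a move $(A_k,e_k)$. Refuter's moves define $\mathrm{next}$.

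Form a finite graph on the pairs $(k,s')$ with $s'\in X_k$. It has an edge from $(k,s')$ to $(\mathrm{next}(k,a,Z(t),i),t)$ whenever $e_k(s',a,t,i)\neq{\downarrow}$, and this edge is rising if the label is $\uparrow$. By the definition of the sets $X'$, every pair is reachable from $(k_0,s)$. A cycle containing a rising edge would therefore give a play that follows the strategy and is lost by Prover. So there is no such cycle.

Consequently, the maximum number $d(k,s')$ of rising edges on a path from $(k,s')$ is finite. Put $\rho(k,s')=2^{-d(k,s')}$ for $s'\in X_k$, and $\rho(k,s')=0$ otherwise. Bad pairs get rank 0, and $\mathrm{Down}$ is empty at pairs of rank 0.

The rank does not decrease along any edge, and it increases along rising edges. So for $s'\in X_k$, every element of $\mathrm{Down}(k,s')$ carries a label $\downarrow$, and every $(a,t)$ carrying a label $\uparrow$ lies in $\mathrm{Up}(k,s')$. The legality of Prover's move now gives the required covering. We have a certificate with $\rho(k_0,s)>0$, and Lemma 3.4 gives $v(q,s)>0$. ∎

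### B.2 Proof of Corollary 3.8

Put $P(s)=\{\tau(s,\cdot,b):b\text{ is an action of the informed player}\}$, and let the agent's objective be to avoid the target. Environment strategies are the pure strategies of the informed player, and its randomized strategies are mixtures of these. So if it has the strategies in the statement, the safety value is 0.

Conversely, suppose the safety value is 0, and fix $\varepsilon>0$. Let $f_N(\sigma)$ be the infimum over $\pi$ of the probability of avoiding the target up to time $N$. The sets $\{\sigma:f_N(\sigma)\ge\varepsilon\}$ are compact, decrease with $N$, and have empty intersection. So one of them is empty.

The corresponding $N$-step game is finite and has perfect recall. By the minimax theorem and Kuhn's theorem, the informed player has one randomized strategy that reaches the target with probability at least $1-\varepsilon$ against every $\sigma$.

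The upper bound now follows from Theorem 3.7. The lower bound follows from the POMDP case [7], since EXPTIME is closed under complement. ∎

## C Almost-Sure Analysis of Observable co-Büchi Objectives

For a *support* $\beta\subseteq S$, define
$$\mathrm{Post}(\beta,a,o)=\{t:Z(t)=o\text{ and }p(a,t)>0\text{ for some }s\in\beta,\ p\in P(s)\}.$$
If the agent starts with a support containing the true state and updates it by $\mathrm{Post}$, it almost surely continues to contain the true state. Given a family $\mathcal F$ of supports, call $a$ *allowed* at $\beta$ if $\mathrm{Post}(\beta,a,o)\in\mathcal F$ for every $o$.

**The monitor.** Suppose $\emptyset\in\mathcal F$ and every member of $\mathcal F$ has an allowed action. Take the monitor with states $(\beta,f)\in\mathcal F\times\{0,1,2\}$ and these allowed actions. It updates $\beta$ by $\mathrm{Post}$, and sets it to $\emptyset$ after an action that is not allowed. The component $f$ counts visits to $B$ at positive times, up to 2. This is possible because $B$ is observable.

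Let $H=\{(\beta,s):s\in\beta\in\mathcal F\}$. For $V\subseteq H$, put
$$\mathrm{Bad}_V=\{((\beta,1),s):s\in B,\ (\beta,s)\notin V\}.$$
Starting with $f=0$, avoiding $\mathrm{Bad}_V$ means that either $B$ is not visited again, or the next visit occurs at a pair in $V$.

Let $\Phi(V)$ be the set of $(\beta,s)\in H$ with $v((\beta,0),s)>0$ for $\mathrm{Bad}_V$. The operator $\Phi$ is monotone. So the sequence $V_0=\emptyset$, $V_{j+1}=\Phi(V_j)$ reaches a fixed point $V_\infty$ within $J=n2^n$ steps.

**The algorithm.** Start with $\mathcal F=2^S$ and repeat the following until nothing changes.

1. Delete supports that have no allowed action, until every remaining support has one.
2. Compute $V_\infty$. Delete every $\beta$ that contains a state $s$ with $(\beta,s)\notin V_\infty$.

Accept if $\{s_0\}$ remains. The empty support is never deleted. There are exponentially many calls to Lemma 3.6, each with $|Q|\le3\cdot2^n$, so the algorithm takes exponential time.

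**Proof of Theorem 3.9.** Call $\beta$ *winning* if one strategy wins almost surely from all its states.

*Winning supports are never deleted.* Suppose $\sigma$ wins from $\beta$ and $\sigma_0(a)>0$. Then $\sigma[ao]$ wins from $\mathrm{Post}(\beta,a,o)$. Otherwise the environment could reach a state where $\sigma[ao]$ fails with positive probability, and then exploit it.

Assume inductively that $\mathcal F$ contains all winning supports. Then $\sigma$ uses only allowed actions after every history whose actions have positive probability under $\sigma$. In particular, step 1 does not delete $\beta$. After changing $\sigma$ on the other histories, which does not affect the plays, we have $\sigma\in\Sigma_{(\beta,0)}$.

Suppose that $s\in\beta$ and $(\beta,s)\notin V_\infty=\Phi(V_\infty)$. With probability arbitrarily close to 1, the environment can then force a further visit to $B$ at some pair $(\beta',s')\in H\setminus V_\infty$. The residual strategy lies in $\Sigma_{(\beta',0)}$, because the allowed actions do not depend on $f$. The environment can therefore repeat this, with failure probability at most $4^{-j}$ in its $j$-th attempt. Then $B$ is visited infinitely often with probability at least $2/3$, a contradiction. So step 2 does not delete $\beta$ either.

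*The remaining supports are winning.* For the final family we have $V_\infty=H$. Define the *level* of $(\beta,s)\in H$ as the least $j$ with $(\beta,s)\in V_j$. By Lemmas 3.4 and 3.5, a pair of level $j$ has a controller that uses only allowed actions and avoids $\mathrm{Bad}_{V_{j-1}}$ with probability at least $c$. We may take one constant $c>0$ for all pairs.

At time 0 and at each visit to $B$, the agent draws $s$ uniformly from its current support $\beta$ and starts the controller of $(\beta,s)$. Whether or not the guess is right, the support stays in $\mathcal F$.

Condition on the history up to such a restart. With probability at least $c/n$, either there is no further visit to $B$, or the true pair at the next visit has a lower level. By induction on the level, with probability at least $(c/n)^J$ there are fewer than $J$ further visits. This holds at every restart, so almost surely there are only finitely many visits.

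The strategy uses at most $J$ certificates, each with at most $3\cdot2^nn!$ nodes. It therefore has $2^{O(n\log n)}$ nodes.

*Hardness.* Almost-sure safety in POMDPs is EXPTIME-hard [7]. Making the bad states absorbing and observable turns it into an instance of our problem. ∎

## D Classification of $\omega$-regular Objectives

Fix a complete deterministic parity automaton for $L$ whose states are all reachable. A *loop* is a nonempty closed walk. It is *accepting* if its least priority is even. A *$d$-chain* is a sequence of loops $C_0,\dots,C_d$, each reachable from the previous one in zero or more steps, such that $C_j$ is accepting exactly when $j$ is even.

For a chain, let $w_j$ be the label of $C_j$. Let $u_0$ label a path from the initial state to the start of $C_0$. For $j>0$, let $u_j$ label a path from the start of $C_{j-1}$ to the start of $C_j$.

Let $T$ be the set of automaton states reachable from an accepting loop. Let $B$ be the set of states from which no word is accepted. Both sets are closed under transitions.

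**Lemma D.1.** *The language $L$ is open if and only if there is no 1-chain, and then a run is accepting exactly when it visits $T$. The language $L$ is the intersection of an open and a closed set if and only if there is no 2-chain, and then a run is accepting exactly when it visits $T$ and avoids $B$.*

*Proof.* The states visited infinitely often by a run form a loop, which is accepting exactly when the run is. So an accepting run visits $T$ and avoids $B$. A rejecting run that visits $T$ gives a 1-chain. If it also avoids $B$, it gives a 2-chain. This proves both descriptions of acceptance, and both "if" directions.

Given a 1-chain, the words $x_i=u_0w_0^iu_1w_1^\omega\notin L$ converge to $u_0w_0^\omega\in L$. So $L$ is not open.

Given a 2-chain, each $x_i$ is also the limit, as $j\to\infty$, of the words $u_0w_0^iu_1w_1^ju_2w_2^\omega\in L$. Every closed superset of $L$ thus contains all $x_i$, and every open superset contains $x_i$ for large $i$. Their intersection cannot equal $L$. ∎

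**Proof of Theorem 3.10, upper bounds.** Suppose there is no 2-chain. Take the product of the RPOMDP with the automaton, keeping the automaton state hidden. We reuse $S$, $n$, $T$ and $B$ for the product. The objective becomes $\mathrm{Reach}(T)\cap\mathrm{Safe}(B)$.

Use Theorem 3.7 to compute the set $X_0$ of states in $T$ from which $\mathrm{Safe}(B)$ has positive value. Put
$$X_{j+1}=X_j\cup\{s:\inf_{p\in P(s)}p(A\times X_j)>0\}.$$
The condition says that $A\times X_j$ covers $A\times S$ at $s$, so it can be tested as in Appendix B. We claim that the value is positive if and only if $s_0\in X_n$.

If $s_0\in X_n$, uniformly random actions reach $X_0$ within $n$ steps with a probability bounded away from 0 over all environments. Such plays have not yet visited $B$. The agent draws $(j,t)$ uniformly from $\{0,\dots,n\}\times X_0$, plays uniformly for $j$ steps, and then follows a strategy with positive safety value from $t$. This strategy has positive value.

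If $s_0\notin X_n$, fix an agent strategy and $\varepsilon>0$. While the state is outside $X_n\cup T$, the environment chooses at time $j$ some $p$ with $p(A\times X_n)\le\varepsilon2^{-j-1}$. The play enters $X_n$ during this stage with probability at most $\varepsilon$. If it enters $T\setminus X_n$, the environment switches to a reply that holds the probability of safety below $\varepsilon$. So the agent succeeds with probability at most $2\varepsilon$, which proves the claim.

If $L$ is open, then $X_0=T$. The remaining computation is polynomial for polytopic models, because each infimum can be read from the vertices.

**Proof of Theorem 3.10, lower bounds.** In a *$d$-phase model*, each state has a phase in $\{0,\dots,d\}$, the phase never decreases, and the agent wins if the eventual phase is even.

Given a $d$-chain, we reduce $d$-phase models to the objective $L$. Add a hidden finite component that produces one label per step. It starts with $u_0$ and then repeats $w_0$. Whenever it finishes a copy of $w_j$ and the current phase exceeds $j$, it produces $u_{j+1}$ and starts repeating $w_{j+1}$. If the eventual phase is $j$, the automaton eventually repeats $C_j$. So the label sequence lies in $L$ exactly when $j$ is even, and the value is preserved.

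Safety in a POMDP with absorbing bad states is a 1-phase problem, and its positive-value analysis is EXPTIME-hard [7]. This completes (II).

For (III), take a POMDP with a set $F$ of states. It is undecidable whether some strategy satisfies $\text{Büchi}(F)$ with positive probability [2]. Randomization makes no difference here, since strategies are mixtures of pure ones.

Add a hidden phase, initially 0, which does not affect the POMDP. In phase 0, the environment chooses at each step the probability of switching to phase 1. In phase 1, a visit to $F$ causes a switch to phase 2. This is an $(s,a)$-rectangular polytopic 2-phase model.

Fix $\sigma$. The law of the POMDP component does not depend on the environment. A play that visits $F$ infinitely often cannot remain in phase 1. So the value of $\sigma$ is at least its probability of $\text{Büchi}(F)$.

If the environment makes phase 1 begin at time $N$, the agent wins only if $F$ is visited at some time $\ge N$. Letting $N\to\infty$ gives the opposite inequality. The two values are equal, which proves (III). ∎

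## E The Memory Lower Bound

**Construction.** Let $\gamma_1=(1\,2)$ and $\gamma_2=(1\,2\,\cdots\,m)$, both fixing 0. Every permutation of $\{1,\dots,m\}$ is a product of these two.

The states are an absorbing bad state and the pairs $(x,j)\in\{0,\dots,m\}\times\{1,2\}$. The agent observes $j$, and the initial state is $(0,1)$. The actions are 1 and 2. Under action $a$, the environment has the following options.

- If $x=0$, it may keep $x$ or replace it by any element of $\{1,\dots,m\}$.
- If $x=a$, it may keep $x$ or *attack*. An attack leads to the bad state with probability $1/2$, and otherwise replaces $x$ by $3-a$.
- In all other cases, it keeps $x$.

Then, unless the state is bad, $j'$ is drawn uniformly from $\{1,2\}$ and the next state is $(\gamma_{j'}(x),j')$. The uncertainty sets are the convex hulls of these options.

**Proof of Theorem 3.11.** Let $g$ be the product of the permutations drawn so far. Think of $m$ cards, with card $i$ at position $g(i)$, and of a hidden token on card $g^{-1}(x)$ when $x\ne0$. Say that action $a$ *offers* the edge $g^{-1}(a)\to g^{-1}(3-a)$. Once placed, the token changes cards only through an attack, which moves it along the offered edge.

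The agent can track $g$ and always offer an edge from the smaller card to the larger one. There are then at most $m-1$ attacks, so the value is at least $2^{1-m}$.

Now fix a controller and run it on the infinite sequence of uniform observations. This run agrees with the real one until the bad state is entered. The pair $(k,g)$ of node and permutation is a finite Markov chain. For a recurrent class $R$, let $E_R$ be the set of edges offered with positive probability in $R$. Every permutation occurs as a second component in $R$.

Suppose that $E_R$ is acyclic, and extend it to a linear order $\prec$ on the cards. Let $(k,g),(k,g')\in R$, and let $x\ne x'$ be positions. Choose an observation sequence whose product $h$ sends $x,x'$ to $1,2$. Let $k'$ be a node that can be reached from $k$ along this sequence. Then both $(k',hg)$ and $(k',hg')$ lie in $R$. Any action played with positive probability in $k'$ shows that
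$$g^{-1}(x)\prec g^{-1}(x')\iff g'^{-1}(x)\prec g'^{-1}(x').$$
This holds for all $x\ne x'$, so $g=g'$. The node thus determines the permutation within $R$, and there are at least $m!$ nodes.

If there are fewer than $m!$ nodes, every $E_R$ therefore contains a cycle. The environment keeps $x=0$ until time $2N$ and records the edges offered from time $N$ on. It picks a simple cycle among them, if there is one, and puts the token on that cycle. It then attacks whenever the next edge of the cycle is offered.

With probability tending to 1 as $N\to\infty$, the recorded set is $E_R$ for the class $R$ that the chain has entered. Almost surely every edge of $E_R$ is offered infinitely often. In that case, avoiding the bad state requires surviving infinitely many attacks, which has probability 0. Hence the controller has value 0. ∎

## F Undecidability for Pure and Action-Invisible Strategies

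It is undecidable whether a probabilistic automaton $\mathcal A$ with rational probabilities accepts some word $u$ with probability $\mathcal A(u)>1/2$ [13]. Call $\mathcal A$ *positive* if it does. We reduce from this problem.

### F.1 An Auxiliary Automaton

We build a finite probabilistic automaton $\mathcal B$ with three new letters $\natural,\flat,\sharp$ and an absorbing state $\mathsf{bad}$. It enters $\mathsf{bad}$ unless its input begins with $\sharp\sharp$. It cuts the remaining input into *blocks* ended by $\sharp$, each block into *trials* ended by $\flat$, and each trial into words ended by $\natural$. Unterminated remainders are ignored.

At the start of a block, $\mathcal B$ tosses a fair coin $b\in\{\text{accept},\text{reject}\}$. It runs $\mathcal A$ afresh on each word. A trial is a *hit* if all its runs have outcome $b$. At the end of the block, $\mathcal B$ enters $\mathsf{bad}$ if $b=\text{accept}$ and there was no hit, or if $b=\text{reject}$ and there was a hit. Let $\mathrm{surv}(w)$ be the probability of avoiding $\mathsf{bad}$ on the infinite word $w$.

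**Lemma F.1.** *(I) If $w$ contains infinitely many $\sharp$ and $\mathrm{surv}(w)>0$, then $\mathcal A$ is positive.*

*(II) If $\mathcal A$ is positive, there is a word $w=\sharp w_0\sharp w_1\sharp\cdots$, with no $\sharp$ inside any $w_k$, such that $\mathrm{surv}(w)>0$ and $|w_{k+1}|\le4|w_k|+|w_1|$ for all $k$.*

*Proof.* If $\mathcal A$ is not positive, a hit is no more likely under $b=\text{accept}$ than under $b=\text{reject}$. Every completed block then leads to $\mathsf{bad}$ with probability at least $1/2$. This proves (I).

If $x=\mathcal A(u)>1/2$, let $w_0$ be empty and let $w_k=((u\natural)^k\flat)^{2^k}$ for $k\ge1$. Block $w_k$ leads to $\mathsf{bad}$ with probability at most
$$\tfrac12e^{-(2x)^k}+\tfrac12(2-2x)^k.$$
These numbers are less than 1 and summable, so $\mathrm{surv}(w)>0$. The length bound follows from $|w_k|=2^k(k(|u|+1)+1)$ for $k\ge1$. ∎

### F.2 RPOMDP Construction

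The actions are the letters of $\mathcal B$. We add to $\mathcal B$ an initial state $r$, states $\mathsf{idle},d,e_1,e_2$, and an absorbing state $\mathsf{good}$. The states $r$ and $\mathsf{bad}$ have their own observations, and all other states share a *blank* observation. The uncertainty sets are the convex hulls of the following options.

- From $r$, the environment moves to $\mathsf{idle}$ or to the initial state of $\mathcal B$.
- From $\mathsf{idle}$, it moves to $\mathsf{idle}$ or to $r$. On action $\sharp$ it may also start a *test*, which moves to $d$ or $e_1$ with probability $1/2$ each.
- From $d$, action $\sharp$ leads to $\mathsf{bad}$. Any other action stays in $d$ with probability $1/32$ and otherwise leads to $r$.
- Action $\sharp$ leads from $e_1$ to $e_2$ and from $e_2$ to $\mathsf{good}$. Any other action leaves these states unchanged with probability $1/2$ and otherwise leads to $r$.

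Suppose a test is followed by blocks of lengths $c,c'\in\mathbb N\cup\{\infty\}$. It ends in $\mathsf{bad}$ with probability $\frac12 32^{-c}$ and in $\mathsf{good}$ with probability $\frac12 2^{-c-c'}$. With the remaining probability it returns to $r$.

Finally, we require each action to be played twice. From any state $s$ other than the two absorbing ones, action $a$ first leads to a new blank state $(s,a)$. There, repeating $a$ performs the transition described above, and any other action leads to $\mathsf{bad}$. The states now record the actions, so our environment has the same information as the one-sided environment of [17]. The objective is $\mathrm{Safe}(\{\mathsf{bad}\})$.

### F.3 Proof of Theorem 3.12

Let $\mathcal C$ be the class of pure strategies or the class of action-invisible strategies. Both are compact and closed under taking residuals. By Lemma 3.1(I), the value $\nu$ over $\mathcal C$ is attained by some $\sigma\in\mathcal C$.

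**If $\nu>0$, then $\mathcal A$ is positive.** Whenever the play returns to $r$, the environment can hold the residual strategy to at most $\nu+\varepsilon$, for any $\varepsilon>0$. Suppose it could force the play to end in $\mathsf{bad}$ with probability $f>0$ and to return to $r$ otherwise. Then $\nu\le(1-f)\nu$, which is impossible.

Apply this to an environment that waits in $\mathsf{idle}$ for an arbitrary fixed time and then returns to $r$. It follows that, as long as the observations are blank, the two actions of every pair agree with probability 1. For an action-invisible strategy they are independent draws from distributions that depend only on the time. They must therefore be the same deterministic action.

For either class, $\sigma$ thus spells a fixed infinite word $w$ after the pair played at $r$, for as long as it sees blanks. The environment can send the play into $\mathcal B$, so $\mathrm{surv}(w)\ge\nu>0$. In particular, $w$ begins with $\sharp\sharp$.

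If $w$ had only finitely many $\sharp$, a test at the second-to-last one would have $c<\infty$ and $c'=\infty$. It would end in $\mathsf{bad}$ with positive probability and return to $r$ otherwise, which we have excluded. So $w$ has infinitely many $\sharp$, and Lemma F.1(I) applies.

**If $\mathcal A$ is positive, then $\nu>0$.** Take $w$ from Lemma F.1(II). At every visit to $r$, the agent plays a fixed action twice and then spells $w$ from the beginning, doubling every letter. This strategy is both pure and action-invisible.

Divide the play into rounds at the visits to $r$. Given the history at the start of a round, let $f$ be the probability that the round ends in $\mathsf{bad}$. Let $f'$ be the probability that the round lasts forever and avoids $\mathsf{bad}$.

Within a round, the environment's behaviour is a mixture of four kinds: entering $\mathcal B$, waiting forever, waiting and then returning to $r$, and testing at some $\sharp$. For a test, $c+c'\le5c+|w_1|$. So in every case
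$$f\le\lambda f',\qquad\text{where }\lambda=\max\{1/\mathrm{surv}(w),\,2^{|w_1|}\}.$$
Summing over the rounds, the probability of reaching $\mathsf{bad}$ is at most $\lambda$ times the probability of avoiding it. Hence $\nu\ge1/(1+\lambda)$. This proves the claim for safety.

**The co-Büchi objective.** Let $\mathsf{bad}$ lead back to $r$, and take the observable objective $\text{coBüchi}(\{\mathsf{bad}\})$. If $\mathcal A$ is positive, then under the strategy above each visit to $\mathsf{bad}$ is the last with probability at least $1/(1+\lambda)$. The agent therefore wins almost surely.

If $\mathcal A$ is not positive, every residual strategy in $\mathcal C$ has safety value 0 from $r$. The environment can force the $j$-th visit to $\mathsf{bad}$ with conditional probability at least $1-4^{-j}$. So no strategy in $\mathcal C$ wins almost surely. ∎
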